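\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\amin}{a_{\min}}
\newcommand{\dc}{\delta_{\mathrm c}}

\begin{document}

\title{Small Trapping Sets of Typical Repeat Multiple Accumulate Codes:
Enumerator Exponents and Minimum Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A repeat multiple accumulate code is formed from a $q$-fold repetition code
and $L$ interleaved accumulators. Its trapping set enumerator is known as an
ensemble average, given by a multiple sum whose exponent has been evaluated
numerically. In this paper, we refine that enumerator and use it to count
trapping sets in individual codes, for fixed $q,L\ge2$ and uniform
interleavers. We consider sets with $w$ information nodes, at most $a$ variable
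nodes, and at most $\delta w$ unsatisfied checks, where $1\ll w\ll a\ll N$ and
$N$ is the block length. We find the threshold in $\delta$ at which such sets
appear and, above it, the exponent of their number in almost every code. This
exponent has a closed form and can be strictly smaller than that of the
ensemble average. We also show that, for rational $0\le\delta<q$, the smallest
trapping set with $w\ge1$ and at most $\delta w$ unsatisfied checks has size of
order $N^{\theta}$ in probability, where $\theta$ is $2^L-1-2^L/(q-\delta)$
truncated to $[0,1]$.
\end{abstract}

\section{Introduction}

The error floor of an iterative decoder is often caused by sets of variable
nodes that violate few parity checks \cite{Ric03}. A set of $a$ variable nodes
is a general $(a,b)$ trapping set if exactly $b$ checks have an odd number of
neighbors in it. For low-density parity-check codes, the average number of
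such sets was studied in \cite{Mil07,ADR11}. The averages for individual
structures of bounded size were found in \cite{DB17}.

Repeat multiple accumulate (RMA) codes with $L\ge2$ accumulators and repetition
factor $q\ge2$, other than $q=L=2$, typically have linear minimum distance
\cite{Pfi03,KZKC08,RF09} and linear stopping distance \cite{GR09}. For a single
accumulator and $q\ge3$, the typical minimum distance grows only with exponent
$1-2/q$; see \cite{KU98,BMS09}.

The work closest to ours is that of Koller, Graell i Amat, Kliewer, and
Costello \cite{KGKC09}. Their main theorem expresses the input-output trapping
set enumerator (IOTSE) of an accumulator as a double sum. From it they obtained
the ensemble-average trapping set enumerator (TSE) of RMA codes. They evaluated
its exponent numerically and concluded that, for fixed $b/a>0$, the minimum
trapping set size is at best sublinear. This leaves open whether the average
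describes a typical code, and how large a trapping set must be if it corrupts
many information bits per unsatisfied check.

In this paper we address both questions. We first split the IOTSE according to
how the runs of the accumulator end, which gives a product formula
(Theorem~\ref{thm:iotse}). This step is elementary, but it isolates the part of
a trapping set that depends on the interleavers. We then count sets with $w$
information nodes in the range $1\ll w\ll a\ll N$, with $b/w$ tending to a
positive constant. Theorem~\ref{thm:avg} gives the exponent of the average in
closed form. Our main result, Theorem~\ref{thm:typ}, gives the existence
threshold and the exponent for almost every code, at all values of $b/w$ except
the threshold itself. In particular, the average can be exponentially large
while almost every code has no such set. Theorem~\ref{thm:min} determines the
minimum size of a set with $w\ge1$ and $b\le\delta w$. As $\delta$ increases,
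this size passes from linear, through every power of $N$ between one and zero,
to bounded.

Several ideas in the proofs are borrowed. Estimating a first moment by counting
nodes minus edges is standard; see \cite{DB17}. Pairing nearby inputs of an
accumulator to obtain a low-weight output is the method of \cite{KU98,BMS09}.
The use of balanced graphs comes from the theory of random graphs \cite{RV86},
and the idea of amplifying a weak second moment bound by concentration is due
to Frieze \cite{Fri90}.

\section{Trapping set enumerators for RMA code ensembles}

Fix $q\ge2$ and $L\ge2$, and put $d=2^{L-1}$. We use the factor graph and the
termination convention of \cite{KGKC09}. Layer $0$ consists of $K$ information
nodes. Repeating each of them $q$ times gives a sequence $\mathbf x^0$ of
length $N=qK$. For $1\le l\le L$, accumulator $l$ has input
$\mathbf v^l=\pi_l(\mathbf x^{l-1})$, output
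$\mathbf x^l=(x^l_1,\dots,x^l_N)$, and checks
\[
v^l_k+x^l_{k-1}+x^l_k=0 \pmod 2,\qquad 1\le k\le N,
\]
where $x^l_0=x^l_N=0$. The variable nodes of layer $l$ are
$x^l_1,\dots,x^l_{N-1}$. The interleavers $\pi_1,\dots,\pi_L$ are independent
uniform permutations. We call accumulator $L$ the \emph{inner} accumulator.
Layers $0,\dots,L-1$ and the checks of the other accumulators form the
\emph{outer graph}.

We identify a set of variable nodes with its indicator vector, and its
\emph{size} is the number of its nodes in all layers. Let
\[
T(w,a,b)
\]
be the number of sets with exactly $w$ information nodes, size at most $a$, and
at most $b$ unsatisfied checks. This is a random variable, and $\E T(w,a,b)$ is
its ensemble average. An event holds \emph{with high probability} (w.h.p.) if
its probability tends to one as $N\to\infty$.

\section{Refined input-output trapping set enumerator for the accumulator}

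A \emph{run} is a maximal interval $x_j=\dots=x_{j'-1}=1$ of an accumulator
output. Its \emph{ends} are the checks $j$ and $j'$. Different runs have
different ends, and an end is satisfied exactly when its input bit is one. We
call a run \emph{closed}, \emph{half-closed}, or \emph{free} if it has two,
one, or no satisfied ends.

\begin{thm}\label{thm:iotse}
In a terminated accumulator of length $N$, the number of trapping sets with $i$
input nodes, $a$ output nodes, $c$ closed runs, $p$ half-closed runs, and $f$
free runs is
\begin{equation}\label{eq:iotse}
\binom{N-a}{m}\binom{a-1}{m-1}\,\frac{2^p\,m!}{c!\,p!\,f!}\,
\binom{N-2m}{i-s},\qquad m=c+p+f,\quad s=2c+p.
\end{equation}
For $m=0$, the factor $\binom{a-1}{m-1}$ is one if $a=0$ and zero otherwise.
Each of these sets has $b=(i-s)+(2m-s)=i-2c+2f$ unsatisfied checks.
\end{thm}

\begin{proof}
As in \cite{DJM98}, the first two factors count the outputs of weight $a$ with
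$m$ runs. The third factor assigns a kind to each run and chooses the satisfied
end of each half-closed run. This fixes the input at the $2m$ ends, where it
has weight $s$, so $2m-s$ ends are unsatisfied. The other $i-s$ input ones lie
among the $N-2m$ checks with $x_{k-1}=x_k$, and each makes its check
unsatisfied.
\end{proof}

\begin{cor}
For even $i+b$, the IOTSE of \cite[Thm.~1]{KGKC09} is the single sum
\[
A_{i,a,b}=\sum_m\binom{N-a}{m}\binom{a-1}{m-1}
\binom{2m}{\frac{i-b}2+m}\binom{N-2m}{\frac{i+b}2-m}.
\]
\end{cor}

Indeed, for given $m$ and $s$ the third factor of \eqref{eq:iotse} sums to
$\binom{2m}{s}$.

Now consider a set in the whole graph with $w$ information nodes. Suppose that
in accumulator $l$ it has $a_l$ output nodes, $m_l$ runs, $s_l$ satisfied ends,
and $b_l$ unsatisfied checks. Its input weights are $i_1=qw$ and
$i_l=a_{l-1}$ for $l>1$. From now on $c,p,f$ refer to the inner accumulator.
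The \emph{type} of the set is
\[
\tau=\bigl(w,\ (a_l,m_l,s_l)_{1\le l<L},\ c,p,f\bigr).
\]
Every type satisfies $m_l\le a_l$ for $l<L$ and $s_l\le\min\{i_l,2m_l\}$ for
$l\le L$, and it determines $b_\tau=\sum_l b_l$. Let $|\tau|$ be the sum of its
$3L+1$ entries, so that $\sum_\tau2^{-|\tau|}\le2^{3L+1}$.

For a fixed set, the inputs $\mathbf v^l$ are independent and uniform given
their weights, which is the uniform interleaver argument of \cite{BDMP98}.
Hence the average number of sets with given $\tau$ and $a_L$ is
\begin{equation}\label{eq:avg}
\binom Kw\prod_{l=1}^L\binom{N-a_l}{m_l}\binom{a_l-1}{m_l-1}\,Q_l\,
\frac{\binom{N-2m_l}{i_l-s_l}}{\binom N{i_l}},
\end{equation}
where $Q_l=\binom{2m_l}{s_l}$ for $l<L$ and $Q_L=2^pm_L!/(c!\,p!\,f!)$.

The \emph{reduction} of a set is obtained by deleting the free and half-closed
runs of the inner accumulator. Deleting a free run removes two unsatisfied
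checks, and deleting a half-closed run moves one. Thus reduction replaces $p$
and $f$ by zero, keeps the rest of the type, and increases neither the size nor
$b_\tau$. A set can occur in a code only if its reduction does. This is the
information that is lost when one sums over $c$, $p$, and $f$.

\section{Asymptotic ensemble-average enumerator}

We measure size by $\gamma\in[0,1]$, where $a/w\approx(N/w)^\gamma$, and we
write $\delta$ for the limit of $b/w$. Define
\begin{equation}\label{eq:par}
\lambda=\frac{1+\gamma}2,\qquad \kappa=1-\frac\lambda d,\qquad
\dc(\gamma)=q-\frac1\kappa,\qquad \gamma_0=\frac{d-1}{d+1}.
\end{equation}
Then $\kappa,\lambda\in[\frac12,1]$, and $\lambda\le\kappa$ if and only if
$\gamma\le\gamma_0$. The average exponent $\bar g$ and the typical exponent $g$
are defined as follows. For $\gamma\le\gamma_0$,
\begin{equation}\label{eq:glow}
\bar g(\gamma,\delta)=g(\gamma,\delta)
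=1+\min\{\kappa(\delta-q),\ \lambda(\delta-q)\}.
\end{equation}
For $\gamma\ge\gamma_0$,
\begin{equation}\label{eq:ghigh}
\bar g(\gamma,\delta)=1-\kappa q+\lambda\delta,\qquad
g(\gamma,\delta)=\min\{z_1\kappa(\delta-\dc),\ z_2+\lambda(\delta-q)\},
\end{equation}
where
\[
z_1=\frac{\gamma}{\kappa+\lambda-1}=\frac{\gamma d}{\lambda(d-1)},\qquad
z_2=\lambda+\frac\gamma{d-1}=1+\frac{d(\lambda-\kappa)}{d-1}.
\]
In this range $z_1,z_2\in[1,2]$, and both equal one at $\gamma_0$. Therefore
$\bar g$ and $g$ are continuous, and both increase with $\delta$.

With a type we associate the quantities
\[
\Psi=w+\sum_{l<L}(m_l-s_l),\qquad \Phi=\Psi-(1-\gamma)c,\qquad
F=\Phi+\gamma p+2\lambda f.
\]
The next lemma shows that $F$ controls the average number of sets of this type,
and that $\Phi$ controls the average number of their reductions.

\begin{lem}\label{lem:first}
There is a constant $C=C(q,L)\ge q+1$ with the following property. Let
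$1\le n\le a\le N/C$, put $\Lambda=N/n$, and define $\gamma\in[0,1]$ by
$Ca=n\Lambda^\gamma$. Then the average number of sets of type $\tau$ and size
at most $a$ is at most
\begin{equation}\label{eq:first}
2^{-|\tau|}\,C^{\,n+b_\tau}\,\Lambda^{\max\{\Phi,-qn\}+\gamma p+2\lambda f}.
\end{equation}
\end{lem}

\begin{proof}
Implied constants in this proof depend only on $q$ and $L$. Put
$h=n+\sum_l i_l$. If a set of this type can have size at most $a$, then
$n\le h\le(q+1)a\le N$. We have $i_L\le2c+b_L$, and
$i_l\le2m_l+b_l\le2i_{l+1}+b_l$ for $l<L$. Hence both $h$ and $|\tau|$ are
$O(n+c+b_\tau)$.

In \eqref{eq:avg} we use the bounds
\[
\binom xm\le\frac{x^m}{m!}\le e^h\Bigl(\frac xh\Bigr)^m,\qquad
Q_l\le4^{m_l},\qquad
\frac{\binom{N-2m_l}{i_l-s_l}}{\binom N{i_l}}
\le\frac{\binom{N-s_l}{i_l-s_l}}{\binom N{i_l}}
\le\Bigl(\frac hN\Bigr)^{s_l}.
\]
For $l<L$ we also use $\binom{a_l-1}{m_l-1}\le2^h$, and for $l=L$ we use
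$\sum_{a_L\le a}\binom{a_L-1}{m_L-1}=\binom{\lfloor a\rfloor}{m_L}$. The
average is then at most
\[
e^{O(n+c+b_\tau)}\Bigl(\frac Nh\Bigr)^{\Psi}\Bigl(\frac aN\Bigr)^{c}
\Bigl(\frac ah\Bigr)^{p}\Bigl(\frac{Na}{h^2}\Bigr)^{f}.
\]
Let $\Psi'=\max\{\Psi,-qn\}$. Since $n\le h\le N$,
\[
(N/h)^\Psi\le(N/h)^{\Psi'}\le\Lambda^{\Psi'}(h/n)^{qn}
\le\Lambda^{\Psi'}e^{qh}.
\]
For $C$ large enough, the average is therefore at most
\[
2^{-|\tau|}C^{\,n+b_\tau}\Lambda^{\Psi'}(Ca/N)^c(a/n)^p(Na/n^2)^f.
\]
Finally, $Ca/N=\Lambda^{\gamma-1}$, $a/n\le\Lambda^\gamma$, and
$\Psi'-(1-\gamma)c\le\max\{\Phi,-qn\}$.
\end{proof}

\begin{lem}\label{lem:lp}
For every type and every $\gamma\in[0,1]$,
\begin{equation}\label{eq:phi}
\Phi\le w-\kappa(qw-b_\tau)=\kappa(b_\tau-\dc w),\qquad
\gamma p+2\lambda f\le\lambda b_\tau,\qquad F\le\lambda b_\tau.
\end{equation}
If $w\ge1$, then also
\begin{equation}\label{eq:F}
F\le w\,\bar g(\gamma,b_\tau/w),\qquad
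F\le w\,g(\gamma,b_\tau/w)+\max\{0,-\Phi\}.
\end{equation}
\end{lem}

\begin{proof}
Put $B=\sum_{l<L}b_l$. We first show that
\begin{equation}\label{eq:key}
\Psi-y\,i_L\le w-\mu(qw-B)
\quad\text{if }0\le y\le1\text{ and }\tfrac12\le\mu\le1-\tfrac{1-y}d.
\end{equation}
Define $y_L=\min\{y,\mu\}$ and $y_l=\min\{\mu,(1+y_{l+1})/2\}$ for $l<L$. Once
this recursion reaches $\mu$ it stays there. Without the truncation it would
end at $1-(1-y)/d\ge\mu$. Hence $y_1=\mu$. Since $i_{l+1}\ge m_l$, for $l<L$ we
have
\begin{align*}
m_l-s_l-y_{l+1}i_{l+1}
&\le\frac{1-y_{l+1}}2\,(2m_l-s_l)-\frac{1+y_{l+1}}2\,s_l\\
&\le\mu(2m_l-s_l)+y_l(i_l-s_l)-y_li_l\ \le\ \mu b_l-y_li_l.
\end{align*}
Summing over $l<L$ and using $y\ge y_L$ proves \eqref{eq:key}.

Put $t=i_L-2c$, so that $p\le t$ and $b_L=t+2f$. As $\gamma\le\lambda$, this
gives the second inequality in \eqref{eq:phi}. As $\gamma=2\lambda-1$,
\begin{equation}\label{eq:inner}
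\Phi=\Psi-(1-\lambda)i_L+(1-\lambda)t,\qquad
F\le\Psi-(1-\lambda)i_L+\lambda b_L.
\end{equation}
Applying \eqref{eq:key} with $y=1-\lambda$ gives
\begin{align}
\Phi&\le w-\kappa(qw-B)+(1-\lambda)t,\label{eq:phi2}\\
F&\le w-\mu(qw-B)+\lambda b_L\qquad(\tfrac12\le\mu\le\kappa).\label{eq:F2}
\end{align}
Since $1-\lambda\le\kappa$, \eqref{eq:phi2} gives the first inequality in
\eqref{eq:phi}. The choice $\mu=\frac12$ in \eqref{eq:F2} gives the third. The
choice $\mu=\kappa$, together with $\mu=\lambda$ when $\lambda\le\kappa$, gives
$F\le w\bar g$.

It remains to prove the second inequality in \eqref{eq:F} for
$\lambda\ge\kappa$. Here $z_1\kappa=z_1(1-\lambda)+\gamma\ge\lambda$, so
\eqref{eq:phi2} yields
\[
F+(z_1-1)\Phi\le z_1\Phi+\gamma t+2\lambda f\le z_1\kappa(b_\tau-\dc w).
\]
Next take $y=(1-\lambda)/z_2$ and $\mu=\lambda/z_2$. By the definition of
$z_2$, these satisfy $\mu=1-(1-y)/d\ge\frac12$. Using $\Phi\le\Psi$,
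\eqref{eq:inner}, and \eqref{eq:key}, we get
\[
F+(z_2-1)\Phi\le z_2\Psi-(1-\lambda)i_L+\lambda b_L
\le z_2w+\lambda(b_\tau-qw).
\]
The claim follows because $z_1-1$ and $z_2-1$ lie in $[0,1]$.
\end{proof}

In the next two theorems, $w$, $a$, and $b$ are integer sequences such that, as
$N\to\infty$,
\begin{equation}\label{eq:regime}
w\to\infty,\quad \frac aw\to\infty,\quad \frac aN\to0,\quad
\frac{\ln(a/w)}{\ln(N/w)}\to\gamma\in[0,1],\quad
\frac bw\to\delta\in(0,\infty).
\end{equation}
We put $\Lambda=N/w$, which tends to infinity. When Lemma~\ref{lem:first} is
applied with $n=w$, its parameter is a number $\gamma_N$ that tends to
$\gamma$.

\begin{thm}\label{thm:avg}
Under \eqref{eq:regime},
$\ \ln\E T(w,a,b)=(\bar g(\gamma,\delta)+o(1))\,w\ln(N/w)$.
\end{thm}

\begin{proof}
For the upper bound, sum \eqref{eq:first} over the types with $w$ information
nodes and $b_\tau\le b$. By Lemma~\ref{lem:lp} and the inequality
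$\lambda\delta-q\le\bar g(\gamma,\delta)$, which holds for all arguments, each
exponent in \eqref{eq:first} is at most $w\bar g(\gamma_N,b/w)$. The other
factors sum to $e^{O(w)}$.

For the lower bound, fix $\sigma\in[0,q]$ and $\varphi>0$ with
$q-\sigma+2\varphi<\delta$. Take $a_1=\lfloor\sigma w/2\rfloor$ and
$a_l=\lfloor a_{l-1}/2\rfloor$ for $1<l<L$, with $m_l=a_l$ and $s_l=2m_l$ for
all $l<L$. In the inner accumulator take
\[
c=\lfloor a_{L-1}/2\rfloor,\quad p=0,\quad f=\lfloor\varphi w\rfloor,\quad
a_L=\lfloor a/2\rfloor.
\]
These sets have $b_\tau=(q-\sigma+2\varphi)w+O(1)$ and size $a/2+O(w)$, so they
are counted by $T(w,a,b)$ for large $N$. If $j=O(w)$ and $x/w\to\infty$, then
$\ln\binom xj=j\ln(x/w)+O(w)$. Hence the logarithm of \eqref{eq:avg} is
$(F+o(w))\ln\Lambda$, where $F=(1-\kappa\sigma+2\lambda\varphi)w+O(1)$.

Let $2\varphi$ increase to $\delta-q+\sigma$. If $\lambda\ge\kappa$, take
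$\sigma=q$, and otherwise let $\sigma$ decrease to $\max\{0,q-\delta\}$. In
both cases the coefficient tends to $\bar g(\gamma,\delta)$.
\end{proof}

The same bounds determine the initial behavior of the asymptotic TSE of
\cite{KGKC09}, in which $w$ is not prescribed. Let $\bar A_{a,b}$ be the
average number of $(a,b)$ trapping sets, and let
$r^{\mathcal C}(\alpha,\beta)=\limsup_N N^{-1}\ln\bar A_{a,b}$ with
$a=\lfloor\alpha N\rfloor$ and $b=2\lfloor\beta N/2\rfloor$.

\begin{cor}\label{cor:slope}
For fixed $0<\Delta<2$ and $\alpha\to0$,
$\ r^{\mathcal C}(\alpha,\Delta\alpha)
=\frac\Delta2\,\alpha\ln\frac1\alpha+O(\alpha)$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:first} with $n=a$. Then $\Lambda^{2\lambda}=CN/a$, and
\eqref{eq:phi} gives $\bar A_{a,b}\le e^{O(a+b)}(N/a)^{b/2}$. Conversely, every
code has at least $\binom{N-a}{b/2}$ sets of size $a$ that consist only of
$b/2$ free runs in the inner accumulator.
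\end{proof}

The initial slope is thus infinite, and the leading term is already produced by
sets with no information error. This is why we keep track of $w$.

\section{Asymptotic enumerator of a typical code}

To bound $T$ from below we construct trapping sets. For $k\ge1$ put
$w_k=(d-1)k+1$. A \emph{$k$-chain} is a set of at most $2w_k$ variable nodes of
the outer graph that has exactly $w_k$ information nodes, exactly $k$ nodes in
layer $L-1$, and at most $qw_k-dk$ unsatisfied checks in the outer graph. Its
nodes in layer $L-1$ are its \emph{ports}.

\begin{lem}\label{lem:chain}
Fix positive integers $k_1,\dots,k_V$. There is $\zeta>0$ such that, w.h.p.,
the outer graph contains $M=\lceil\zeta N\rceil$ $k_j$-chains for each $j$,
with all $VM$ chains pairwise disjoint.
\end{lem}

\begin{proof}
The outer graph has bounded degrees, and without its interleaver edges it is a
forest. There are $O(N^j)$ possible cycles of bounded length with $j\ge1$
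interleaver edges, and each is present with probability $O(N^{-j})$. The
expected number of cycles of bounded length is therefore $O(1)$. Moreover, only
$O(1)$ checks lack an input or an output because of termination. Hence,
w.h.p., all but $o(N)$ information nodes are centers of balls of radius
$4L\max_jk_j$ that are trees and contain no such check. A greedy choice gives
linearly many disjoint balls of this kind. It suffices to find a $k$-chain in
each, for any given $k\le\max_jk_j$.

The two \emph{parents} of a node in layer $l\ge1$ are the input nodes of its
two checks in accumulator $l$. The \emph{cone} of a node in layer $L-1$
consists of the node and all its ancestors. Inside a tree, a cone has $2d-1$
nodes, of which $d$ are information nodes.

Start with the set containing only the center. At each step, choose an
information node of the current set and one of its edges that no previous cone
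uses. Follow this edge to a check, pass to an output of that check, and
continue in this way through the accumulators to layer $L-1$. Add the cone of
the node reached. Since the ball is a tree, this cone meets the current set
only in the chosen information node. It adds $2d-2$ nodes, including one port
and $d-1\ge1$ information nodes. As $q\ge2$, each new information node has an
unused edge, so the process can continue. A cone has diameter $4(L-1)$, so $k$
steps stay inside the ball.

After $k$ steps there are $w_k$ information nodes and $2w_k-1$ nodes in all.
The parent relations pair up, at common checks, all outer edges of the chosen
nodes in layers $1,\dots,L-1$ and $dk$ of the $qw_k$ edges of the chosen
information nodes. Every unsatisfied outer check meets one of the remaining
$qw_k-dk$ edges.
\end{proof}

We now join chains by short closed runs. Fix a rational $\theta\in[0,1)$, put
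$\rho=1/(1-\theta)\ge1$, and choose $V\ge2$ such that $\rho V$ is an integer.
Let $G$ be the multigraph on $\mathbb Z_V$ obtained by placing
$\lfloor(j+1)\rho\rfloor-\lfloor j\rho\rfloor$ edges between $j$ and $j+1$, for
$0\le j<V$. It has $\rho V$ edges. An arc of $n<V$ consecutive vertices spans
at most $(n-1)\rho+1\le\rho n$ edges. Splitting a vertex set into arcs, we see
that
\begin{equation}\label{eq:bal}
\text{every set of $n$ vertices of $G$ spans at most $\rho n$ edges.}
\end{equation}
Let $k_j$ be the degree of vertex $j$, and put
$W=\sum_jw_{k_j}=(2\rho(d-1)+1)V$. By \eqref{eq:par},
\begin{equation}\label{eq:ratio}
\sum_j(qw_{k_j}-dk_j)=qW-2d\rho V=\dc(\theta)\,W.
\end{equation}

Fix an outer graph with families of chains as in Lemma~\ref{lem:chain}, so that
only $\pi_L$ is random. For integers $r\ge1$ and $\ell\ge2$, an
\emph{$(r,\ell,D)$-core} is a set that consists of $r$ chains from each of the
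$V$ families and at most $Wr\ell$ nodes of layer $L$, and that has at most
$\dc(\theta)Wr+2D$ unsatisfied checks. It has exactly $Wr$ information nodes.

We will use Talagrand's inequality for a uniform permutation $\pi$
\cite[Thm.~5.1]{Tal95}. It states that
$\E\exp(d_{\mathrm T}(\mathcal A,\pi)^2/16)\le1/\Pr(\mathcal A)$ for every
nonempty set $\mathcal A$ of permutations, where
\[
d_{\mathrm T}(\mathcal A,\pi)=\sup_{u\ge0,\ \|u\|_2=1}\ \min_{\pi'\in\mathcal A}
\sum_{i:\,\pi'(i)\ne\pi(i)}u_i .
\]
Suppose that each $\pi\in\mathcal B$ has a set of $m$ points such that every
member of $\mathcal A$ differs from $\pi$ on at least $D$ of them. Putting
equal weights on these points gives
\begin{equation}\label{eq:tal}
\Pr(\mathcal A)\Pr(\mathcal B)\le\exp\bigl(-D^2/(16m)\bigr).
\end{equation}

\begin{lem}\label{lem:core}
Put
\[
\varepsilon=\frac1\ell+\frac{r\ell}N+\Bigl(\frac{(N/r)^\theta}{\ell}\Bigr)^\rho.
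\]
There is a constant $C_1$, depending only on $G$ and $\zeta$, such that for
$\varepsilon\le1/C_1$ an $(r,\ell,0)$-core exists with probability at least
$e^{-C_1r\varepsilon}$. If $r\to\infty$ and $\varepsilon\to0$, then for some
$D=o(r)$ an $(r,\ell,D)$-core exists w.h.p.
\end{lem}

\begin{proof}
Label the ports of each chain in family $j$ by the edges of $G$ at $j$. A
\emph{configuration} consists of $r$ chains from each family and, for each edge
$jj'$ of $G$, a bijection between the chosen chains of families $j$ and $j'$.
Each bijection pairs the ports that carry the label of its edge. In total there
are $R=\rho Vr\le Wr$ pairs, and they cover every port of the chosen chains
once.

Put $\nu=N/\ell$. Divide the inner checks into $\lfloor\nu\rfloor$
\emph{blocks} of $\ell$ consecutive checks, leaving fewer than $\ell$ checks
over. A pair is \emph{good} if $\pi_L$ sends both its ports to the same block.
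For each good pair, sent to checks $n<n'$, add the interval
$x^L_n,\dots,x^L_{n'-1}$ modulo two. This changes the parity of checks $n$ and
$n'$ only. By \eqref{eq:ratio}, a configuration in which all but at most $D$
pairs are good gives an $(r,\ell,D)$-core.

Let $X$ count the configurations in which all pairs are good. Expose the pairs
of a fixed configuration one at a time, and require each to fall in a new
block. This shows that the configuration is counted with probability at least
\begin{equation}\label{eq:one}
\Bigl[\Bigl(1-\frac R\nu\Bigr)\frac{\ell-1}N\Bigr]^R
\ge\nu^{-R}e^{-O(r\varepsilon)}.
\end{equation}
The pairs of two configurations form a multigraph on the ports with $2R$ edges
and maximum degree at most two. Let $Z$ be its number of cycles, counting
double edges as cycles. A spanning forest has $2R-Z$ edges. Exposing the ports
along this forest shows that both configurations are counted with probability
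at most
\begin{equation}\label{eq:two}
\Bigl(\frac\ell{N-4R}\Bigr)^{2R-Z}\le\nu^{Z-2R}e^{O(r\varepsilon)}.
\end{equation}
By \eqref{eq:one} and \eqref{eq:two},
$\E X^2/(\E X)^2\le e^{O(r\varepsilon)}\,\E\nu^Z$, where the last expectation
is over two independent uniform configurations.

Condition on the first configuration and on the chains chosen by the second.
Let $t_j$ be the number of common chains in family $j$. The bijections of the
second configuration are independent. For an edge $jj'$ of $G$, every cycle
with this label uses only common chains. Expose its bijection on the $t_j$
common chains of family $j$, one at a time. At each step the current port is
the end of a path, so at most one image closes a cycle. Since $\nu\ge r$, the
factor that this edge contributes to $\E\nu^Z$ is at most
\[
\prod_{n=0}^{t_j-1}\Bigl(1+\frac\nu{r-n}\Bigr)\le\Bigl(\frac{6\nu}r\Bigr)^{t_j},
\]
where we used $r(r-1)\cdots(r-t+1)\ge(r/e)^t$. By symmetry, $t_j$ can be
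replaced by $\min\{t_j,t_{j'}\}$. Applying \eqref{eq:bal} to the sets
$\{j:t_j\ge n\}$ and summing over $n\ge1$ gives
\[
\sum_{\text{edges }jj'}\min\{t_j,t_{j'}\}\le\rho\sum_jt_j.
\]
The $t_j$ are independent, and $\Pr(t_j\ge t)\le\binom rt(r/M)^t$. Since
$\theta\rho=\rho-1$, it follows that
\[
\E\nu^Z\le\Bigl(1+\frac rM\Bigl(\frac{6\nu}r\Bigr)^\rho\Bigr)^{rV}
\le e^{O(r\varepsilon)}.
\]
Thus $\Pr(X>0)\ge(\E X)^2/\E X^2\ge e^{-C_1r\varepsilon}$, which is the first
claim.

For the second claim, let $\mathcal B=\{X>0\}$, and let $\mathcal A$ be the
event that every configuration has more than $D$ pairs that are not good. Given
$\pi_L\in\mathcal B$, take the $2R$ ports of a configuration counted by $X$.
Every member of $\mathcal A$ differs from $\pi_L$ on at least $D$ of them. By
\eqref{eq:tal},
\[
\Pr(\mathcal A)\le\exp\bigl(C_1r\varepsilon-D^2/(32R)\bigr).
\]
This tends to zero for $D=r(\varepsilon+1/r)^{1/4}=o(r)$.
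\end{proof}

\begin{thm}\label{thm:typ}
Fix $q,L\ge2$ and assume \eqref{eq:regime}. If $\delta<\dc(\gamma)$, then
$T(w,a,b)=0$ w.h.p. If $\delta>\dc(\gamma)$, then
\[
\frac{\ln T(w,a,b)}{w\ln(N/w)}\longrightarrow g(\gamma,\delta)
\qquad\text{in probability},
\]
where $g$ is given by \eqref{eq:glow} and \eqref{eq:ghigh}.
\end{thm}

\begin{proof}
\emph{Upper bound.} Fix $0<\eta<1$, and evaluate $\Phi$ and $F$ at $\gamma_N$.
If a set counted by $T(w,a,b)$ has $\Phi<-\eta w$, then its reduction is also
counted and has the same $\Phi$. By Lemma~\ref{lem:first}, the average number
of such reductions is at most
\[
2^{3L+1}C^{\,w+b}\Lambda^{-\eta w}=o(1).
\]
So w.h.p.\ every set counted by $T(w,a,b)$ has $\Phi\ge-\eta w$. If
$\delta<\dc(\gamma)$ and $\eta$ is small, then \eqref{eq:phi} rules out all such
types for large $N$, and $T(w,a,b)=0$.

If $\delta>\dc(\gamma)$, then Lemma~\ref{lem:first} and \eqref{eq:F} bound the
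average number of counted sets with $\Phi\ge-\eta w$ by
$\Lambda^{(g(\gamma,\delta)+\eta+o(1))w}$. By Markov's inequality,
$T(w,a,b)\le\Lambda^{(g(\gamma,\delta)+2\eta)w}$ w.h.p.

\emph{Lower bound.} Fix $\xi_1,\xi_2,\xi_3\ge0$ with sum one, a number
$\varphi\ge0$, and an integer $k\ge1$. Fix a rational $\theta\in[0,\gamma)$, or
$\theta=0$ if $\gamma=0$. Put $\ell=\lfloor a/((4+\varphi)w)\rfloor$. Then
$\ell\to\infty$, $\ell=\Lambda^{\gamma+o(1)}$, and $w\ell/N\to0$. By
Lemma~\ref{lem:chain}, w.h.p.\ we can choose, independently of $\pi_L$, the $V$
families belonging to $G$ and one further family of $k$-chains, all disjoint.
We form sums modulo two of the following four parts, using blocks of length
$\ell$ as above.

\begin{enumerate}
\item Take one $(r,\ell,o(r))$-core with $r=\lfloor\xi_1w/W\rfloor$, omitting
this part if $\xi_1=0$. Since $\varepsilon\to0$, it exists w.h.p.\ by
Lemma~\ref{lem:core}. It has at most $(\xi_1\dc(\theta)+o(1))w$ unsatisfied
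checks.

\item Take the first $\lfloor\xi_2w/w_k\rfloor$ chains of the further family.
Including the inner checks at its ports, each has at most
$qw_k-dk+k=(q-1)w_k+1$ unsatisfied checks. Together they have
$P=\xi_2wk/w_k+O(1)$ ports, and $P\le w$. A given port misses all blocks, or
shares a block with another of these $P$ ports, with probability
$O(w\ell/N)=o(1)$. So w.h.p.\ all but $o(w)$ of them are alone in a block. For
each such port, choose any check in its block and add the interval, possibly
empty, between the port and that check. This moves an unsatisfied check and
creates no additional one. There are $\ell^{P-o(w)}$ choices.

\item Add $w'=\xi_3w+O(1)$ unused information nodes, so that the total is
exactly $w$. Each contributes at most $q$ unsatisfied checks. There are at
least $\binom{K-w}{w'}=\Lambda^{(\xi_3+o(1))w}$ choices.

\item Choose $f=\lfloor\varphi w\rfloor$ blocks that contain none of the $P$
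ports. In each, add a nonempty interval with both ends in the block. This
contributes $2f$ unsatisfied checks. For large $N$ at least $N/(2\ell)$ blocks
are available, so the number of choices is at least
\[
\binom{\lceil N/(2\ell)\rceil}f\binom\ell2^f=\Lambda^{(2\lambda\varphi+o(1))w}.
\]
\end{enumerate}

The core and the chains are fixed, and the intervals of parts 2) and 4) lie in
distinct blocks. Different choices therefore give different sets. Each set has
size at most $2w+(2+\varphi)w\ell\le a$. The number of unsatisfied checks is
subadditive under sums modulo two.

Now take $k$ large and $\theta$ close to $\gamma$. We conclude that, whenever
\[
\delta':=\xi_1\dc(\gamma)+\xi_2(q-1)+\xi_3q+2\varphi<\delta,
\]
for every $\eta>0$ we have w.h.p.
\[
\frac{\ln T(w,a,b)}{w\ln\Lambda}\ge g'-\eta,\qquad
g':=\frac{\xi_2\gamma}{d-1}+\xi_3+2\lambda\varphi.
\]
The pairs $(\delta',g')$ are the convex combinations of the points
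\[
P_1=(\dc(\gamma),0),\qquad P_2=\Bigl(q-1,\frac\gamma{d-1}\Bigr),\qquad P_3=(q,1),
\]
shifted by nonnegative multiples of $(1,\lambda)$. For $\gamma\le\gamma_0$, the
graph of $g(\gamma,\cdot)$ on $[\dc,\infty)$ is the segment $P_1P_3$ followed by
a ray of slope $\lambda$. For $\gamma\ge\gamma_0$, both lines in
\eqref{eq:ghigh} pass through $P_2$, and $z_1\kappa\ge\lambda$. So the graph is
the segment $P_1P_2$ followed by a ray of slope $\lambda$. In either case
$g'=g(\gamma,\delta')$ is attainable for every $\delta'\in[\dc,\delta)$.
Letting $\delta'$ increase to $\delta$ completes the proof.
\end{proof}

\begin{cor}\label{cor:gap}
Assume \eqref{eq:regime} and $\delta>\dc(\gamma)$. The typical and average
exponents agree for $\gamma\le\gamma_0$. For $\gamma>\gamma_0$,
\[
\bar g(\gamma,\delta)-g(\gamma,\delta)\ge(\lambda-\kappa)\Bigl(q-\frac d{d-1}\Bigr),
\]
with equality if $\delta\ge q-1$. The right side is positive unless $q=L=2$.
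\end{cor}

This follows by subtracting the second line in the minimum in \eqref{eq:ghigh}
from $\bar g$.

In \eqref{eq:regime}, the ratio $a/N$ may tend to zero arbitrarily slowly. By a
diagonal argument, Theorems~\ref{thm:avg} and \ref{thm:typ} therefore also
describe small sets of linear size. For $0<\gamma<1$, they hold with
$w=\lfloor\omega N\rfloor$, $a=\lfloor\omega^{1-\gamma}N\rfloor$, and
$b=\lfloor\delta w\rfloor$ when first $N\to\infty$ and then $\omega\to0$.

\section{Minimum trapping set size}

Let $\amin(\delta)$ be the smallest size of a set with $w\ge1$ information
nodes and at most $\delta w$ unsatisfied checks. No other restriction is placed
on $w$. For $\delta\ge q$, a single information node gives $\amin(\delta)=1$.
For $0\le\delta<q$, solving $\delta=\dc(\theta)$ over the reals gives
\begin{equation}\label{eq:theta}
\theta=2^L-1-\frac{2^L}{q-\delta}.
\end{equation}
Formally setting $L=1$ and $\delta=0$ gives the exponent $1-2/q$ mentioned in
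the introduction.

\begin{thm}\label{thm:min}
Fix $q,L\ge2$ and $0\le\delta<q$, and define $\theta$ by \eqref{eq:theta}.
\begin{enumerate}
\item If $\theta>1$, there is $\alpha>0$ such that w.h.p.\
$\alpha N\le\amin(\delta)\le(L+1)N$.
\item If $0\le\theta\le1$, then $\ln\amin(\delta)/\ln N\to\theta$ in
probability. If in addition $\delta$ is rational, then
\[
\lim_{x\to\infty}\ \liminf_{N\to\infty}\
\Pr\bigl(N^\theta/x\le\amin(\delta)\le xN^\theta\bigr)=1.
\]
\item If $\theta<0$, then $\amin(\delta)$ is bounded in probability.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Lower bounds.} Put $\chi=(q-\delta)/2^L$ and let $a\le N/C$. If
$\amin(\delta)\le a$, then by reduction there is a set of size at most $a$ with
$w\ge1$, $b_\tau\le\delta w$, and $p=f=0$. Apply Lemma~\ref{lem:first} to its
type with $n=w$. By \eqref{eq:phi} and \eqref{eq:theta},
\[
\max\{\Phi,-qw\}\le w\bigl(1-\kappa(q-\delta)\bigr)=\chi w(\gamma-\theta).
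\]
Since $\Lambda^{\gamma-\theta}=Ca/(w^{1-\theta}N^\theta)$, we obtain
\begin{equation}\label{eq:union}
\Pr(\amin(\delta)\le a)\le\sum_{\tau:\,1\le w\le a}2^{-|\tau|}
\Bigl[C^{1+q}\Bigl(\frac{Ca}{w^{1-\theta}N^\theta}\Bigr)^{\chi}\Bigr]^w.
\end{equation}
If $0\le\theta\le1$, take $a=N^\theta/x$ with $x$ large. The right side is then
$O(x^{-\chi})$, uniformly in $N$. If $\theta>1$, take $a=\alpha N$. The bracket
equals $C^{1+q}(C\alpha(w/N)^{\theta-1})^\chi$. For small $\alpha$ it is at
most one, and for each fixed $\tau$ it tends to zero. By dominated convergence,
the right side of \eqref{eq:union} tends to zero.

\emph{Upper bounds.} For $K>L$, the graph has $K+L(N-1)$ variable nodes and
only $LN$ checks, so some nonempty set satisfies all checks. It has $w\ge1$,
because zero information bits force every layer to be zero. Hence
$\amin(\delta)\le(L+1)N$, which settles $\theta\ge1$.

Let $\delta$ be rational with $0\le\theta<1$, so that $\theta$ is rational.
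Apply Lemmas~\ref{lem:chain} and \ref{lem:core} with $r=1$ and
$\ell=\lceil xN^\theta\rceil$, where $x$ is large. Then
$\varepsilon\le2/x+o(1)$. With probability at least $e^{-2C_1/x}-o(1)$, there
is a set with $W$ information nodes, at most $\delta W$ unsatisfied checks, and
size at most $W(\ell+2)$. Since $W$ is a constant, letting $x\to\infty$ proves
the upper bound.

Finally, $\amin(\delta)$ is nonincreasing in $\delta$. Approximating an
irrational $\delta$ from below by rationals completes 2). Comparing with the
rational value $\dc(0)$ gives 3).
\end{proof}

\section{Numerical Evaluation}

All values in this section follow by substitution into the formulas above. By
Theorem~\ref{thm:min}, the minimum size is linear below
$\dc(1)=q-d/(d-1)$ and bounded from $\dc(0)=q-2d/(2d-1)$ on. For two, three,
and four accumulators, these thresholds are as follows.
\[
\begin{array}{c|c|c|c}
L&\text{linear for}&\text{exponent in between}&\text{bounded for}\\\hline
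2&\delta<q-2&3-4/(q-\delta)&\delta\ge q-4/3\\
3&\delta<q-4/3&7-8/(q-\delta)&\delta\ge q-8/7\\
4&\delta<q-8/7&15-16/(q-\delta)&\delta\ge q-16/15
\end{array}
\]
Increasing $q$ by one shifts both thresholds by one. With one more accumulator,
the linear range extends to the point where the bounded range began before.
The linear range does not contradict the sublinear growth reported in
\cite{KGKC09}, where unsatisfied checks are measured relative to all variable
nodes of the set.

To compare average and typical behavior, take $q=3$, $L=2$, and $\gamma=0.8$.
Then $\lambda=0.9$, $\kappa=0.55$, and $\dc=13/11$.
\[
\begin{array}{c|cccc}
\delta&1&1.5&2&3\\\hline
\text{average exponent }\bar g&0.25&0.70&1.15&2.05\\
\text{typical exponent }g&\text{no sets}&0.31&0.80&1.70
\end{array}
\]
For all $13/18<\delta<13/11$, the ensemble average grows exponentially in
$w\ln(N/w)$, although w.h.p.\ the code contains none of the sets being counted.

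\section{Conclusions}

Separating the closed runs of the inner accumulator from the other runs makes
it possible to pass from the average enumerator of \cite{KGKC09} to the
enumerator of a typical RMA code. For fixed $q,L\ge2$ and in the range
\eqref{eq:regime}, we obtained both exponents in closed form and located the
threshold at which trapping sets appear. We also determined the growth exponent
of the smallest trapping set with a given number of unsatisfied checks per
information error. We have not determined the typical enumerator at the
threshold $\delta=\dc(\gamma)$ itself, or its exact value at a fixed positive
ratio $a/N$. The results concern general trapping sets, and they do not give
the probability that a particular decoder fails on one of them.

\begin{thebibliography}{99}

\bibitem{Ric03} T.~Richardson, ``Error floors of LDPC codes,'' in \emph{Proc.
41st Allerton Conf.}, 2003.

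\bibitem{Mil07} O.~Milenkovic, E.~Soljanin, and P.~Whiting, ``Asymptotic
spectra of trapping sets in regular and irregular LDPC code ensembles,''
\emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.

\bibitem{ADR11} S.~Abu-Surra, D.~Divsalar, and W.~E. Ryan, ``Enumerators for
protograph-based ensembles of LDPC and generalized LDPC codes,'' \emph{IEEE
Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{DB17} A.~Dehghan and A.~H. Banihashemi, ``Asymptotic average
multiplicity of structures within different categories of trapping sets,
absorbing sets and stopping sets in random regular and irregular LDPC code
ensembles,'' arXiv:1705.06798.

\bibitem{Pfi03} H.~D. Pfister, \emph{On the Capacity of Finite State Channels
and the Analysis of Convolutional Accumulate-$m$ Codes}, Ph.D. thesis, Univ. of
California, San Diego, 2003.

\bibitem{KZKC08} J.~Kliewer, K.~S. Zigangirov, C.~Koller, and D.~J. Costello,
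Jr., ``Coding theorems for repeat multiple accumulate codes,'' arXiv:0810.3422.

\bibitem{RF09} C.~Ravazzi and F.~Fagnani, ``Spectra and minimum distances of
repeat multiple-accumulate codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~55,
2009.

\bibitem{GR09} A.~Graell i Amat and E.~Rosnes, ``Good concatenated code
ensembles for the binary erasure channel,'' arXiv:0904.2482.

\bibitem{KU98} N.~Kahale and R.~Urbanke, ``On the minimum distance of parallel
and serially concatenated codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory},
1998.

\bibitem{BMS09} L.~Bazzi, M.~Mahdian, and D.~A. Spielman, ``The minimum
distance of turbo-like codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{KGKC09} C.~Koller, A.~Graell i Amat, J.~Kliewer, and D.~J. Costello,
Jr., ``Trapping set enumerators for repeat multiple accumulate code
ensembles,'' arXiv:0905.3733, 2009.

\bibitem{RV86} A.~Ruci\'nski and A.~Vince, ``Strongly balanced graphs and
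random graphs,'' \emph{J. Graph Theory}, vol.~10, 1986.

\bibitem{Fri90} A.~M. Frieze, ``On the independence number of random graphs,''
\emph{Discrete Math.}, vol.~81, 1990.

\bibitem{DJM98} D.~Divsalar, H.~Jin, and R.~J. McEliece, ``Coding theorems for
`turbo-like' codes,'' in \emph{Proc. 36th Allerton Conf.}, 1998.

\bibitem{BDMP98} S.~Benedetto, D.~Divsalar, G.~Montorsi, and F.~Pollara,
``Serial concatenation of interleaved codes: Performance analysis, design, and
iterative decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{Tal95} M.~Talagrand, ``Concentration of measure and isoperimetric
inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81,
pp.~73--205, 1995.

\end{thebibliography}

\end{document}
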